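\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Mj}{\mathrm{Mj}}
\newcommand{\Mn}{\mathrm{Mn}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\begin{document}

\title{\bf Mean-field Liquidation Game with Major-Minor Players:\\
A Short Proof of Existence and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip
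\noindent
Chen, Wu, Xu, and Zhang explain periodic trading through a liquidation game between a major trader, who tracks a deterministic target, and a continuum of minor traders. Their main theorem gives a unique solution of the equilibrium forward-backward system under a weak interaction condition, and its proof uses the method of continuation with singular coefficients. We give a short, elementary proof that does not need this condition. It applies to all positive constant coefficients, provided that the target and the initial inventories are square integrable. Uniqueness holds because the interaction terms cancel once each trader's first-order condition is weighted by that trader's permanent impact. Existence then reduces to inverting a $2\times2$ matrix. We deduce that the open-loop Nash equilibrium exists and is unique. We also show that it is an $\mathcal{O}(1/N^2)$-Nash equilibrium of the game with $N$ minor traders when, as in the original model, each of them observes only the common noise and his own data.

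\bigskip\noindent{\bf Keywords}: Optimal liquidation; Mean-field game; Major-minor players; Forward-backward stochastic differential equation.

\section{Introduction}

\paragraph{Motivation.}
Trading volumes show regular intraday cycles. \citet{CWXZ} account for them with a mean-field game (MFG) in which a large trader follows a periodic schedule and many small traders react to her price impact. Their analysis rests on one well-posedness result, their Theorem~1: the McKean--Vlasov forward-backward stochastic differential equation (FBSDE) that describes the equilibrium has a unique solution.

The difficulty is that inventories are prescribed at both ends of the horizon, while the adjoint processes have no terminal condition. The original proof, which is the only one we know of, decouples the system with Riccati functions that blow up at maturity. It then derives estimates in time-weighted norms and restores the coupling in small steps, each requiring a contraction argument. It works when permanent impacts are small relative to temporary impacts and risk penalties.

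\paragraph{Our work and contributions.}
We prove the same theorem, in the same spaces and without the smallness condition, in three steps.
\begin{enumerate}
\item Martingales are orthogonal to round trips. Testing the backward equations against round trips therefore removes the martingale terms and the unknown terminal values at once.
\item Test the difference of two solutions against itself, and weight each trader by the corresponding permanent impact coefficient. The interaction terms add up to $\E\int_0^T D_t\dif D_t$, where $D$ is the difference of the two prices. This is zero because $D_0=D_T=0$, and uniqueness follows.
\item The major inventory and the mean minor inventory can be taken deterministic. They solve a linear two-point boundary value problem, for which uniqueness implies existence.
\end{enumerate}
The whole proof is Section~\ref{sec:proof1}. It needs no Riccati equation, weighted estimate, fixed-point theorem, or martingale representation, and it uses no result of \citet{CWXZ}. The same identities identify the unique Nash equilibrium. With the information structure of the original finite-player game, they also improve the approximation error from $\mathcal{O}(1/\sqrt N)$ to $\mathcal{O}(1/N^2)$.

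\paragraph{Related literature.}
The ingredients of the proof come from two bodies of work.\medskip

\noindent\underline{Mean-field games.}
Major-minor execution games go back to \citet{HJN}. The continuation argument of \citet{CWXZ} adapts that of \citet{FGHP}, who treat a liquidation MFG with no major trader and with random coefficients, a generality that we do not attempt. In the common-information case, \citet[Section~2.1]{FGHP} need no weak interaction, and they split a trader's inventory into the population mean and an individual deviation. We borrow this splitting. Our boundary value problem appears in \citet[Section~3.4.2]{CWXZ} for minor traders with identical inventories. Proving uniqueness by pairing the difference of two equilibria with itself is familiar from \citet{LL}.\medskip

\noindent\underline{Liquidation games.}
The closest precedent for our method is \citet[Theorem~2.2 and Lemma~4.1]{SZ}. For finitely many traders with deterministic strategies and a common impact coefficient, they obtain uniqueness from a cancellation of permanent impact terms, and they derive existence from uniqueness. Weighting the players is the device of \citet{Rosen}. The martingale form of the first-order condition under a terminal constraint, which underlies our Lemma~\ref{lem:foc}, is in \citet[Lemma~5.2]{BSV}. That linear permanent impact yields no gain on round trips is classical \citep{HS}. Games with heterogeneous impact coefficients are studied by \citet{ET} under weak interaction. Our contribution is to observe that, with the impact coefficients as weights, the cancellation survives unequal impacts, the conditional expectation, and adapted strategies, so that these ideas suffice for the major-minor FBSDE.

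\paragraph{Organization and notations.}
Section~\ref{sec:model} recalls the game, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.

Fix $T>0$. For processes $f,g$ on $[0,T]$, write
\[
\ip{f}{g}:=\E\int_0^T f_tg_t\dif t,\qquad \|f\|^2:=\ip{f}{f},\qquad (If)_t:=\int_0^t f_s\dif s,
\]
so that $\|If\|\le T\|f\|$. For a filtration $\mathbb G$, let $L^2_{\mathbb G}$ be the space of progressive processes with $\|f\|<\infty$. Let $L^2_{\mathbb G}(T-)$ consist of the progressive processes that are square integrable on $[0,\tau]\times\Omega$ for each $\tau<T$. The other two spaces in the theorem of \citet{CWXZ} are those of \citet{FGHP}:
\begin{align*}
\mathcal H^1_{\mathbb G}&:=\Big\{f\text{ progressive}:\ \E\sup_{t<T}\big|f_t/(T-t)\big|^2<\infty\Big\},\\
D^2_{\mathbb G}&:=\Big\{f\in L^2_{\mathbb G}:\ \E\sup_{t\le\tau}|f_t|^2<\infty\text{ for all }\tau<T\Big\}.
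\end{align*}

\section{Mean-field Liquidation Game}\label{sec:model}

Let $W^0$ and $W$ be Brownian motions of dimensions $1$ and $m-1$, and let $\Q_0^{\Mn}$ be a real random variable, the three being independent. Put $\tilde W=(W^0,W)$. The major trader's filtration $\mathbb F^{\Mj}$ is generated by $W^0$. The representative minor trader's filtration $\mathbb F^{\Mn}$ is generated by $\Q_0^{\Mn}$ and $\tilde W$. Both are augmented. For $f\in L^2_{\mathbb F^{\Mn}}$, we write $\bar f\in L^2_{\mathbb F^{\Mj}}$ for a progressive version of $\E[f_t\mid\F^{\Mj}_t]$.

The coefficients are positive constants: temporary impacts $a_0,a$, permanent impacts $\lambda_0,\lambda$, and risk penalties $\phi_0,\phi$. The major trader starts from $q_0^{\Mj}\in\R$ and tracks a deterministic target $R$ with $R_0=q_0^{\Mj}$ and $R_T=0$. The only further hypothesis is the following.

\begin{assumption}\label{ass}
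$\E|\Q_0^{\Mn}|^2<\infty$ and $\int_0^TR_t^2\dif t<\infty$.
\end{assumption}

Trading rates $v^{\Mj},v^{\Mn}$ produce the inventories $Q^{\Mj}=q_0^{\Mj}+Iv^{\Mj}$ and $Q^{\Mn}=\Q_0^{\Mn}+Iv^{\Mn}$, and give the price the drift $\lambda_0v^{\Mj}+\lambda\bar v^{\Mn}$. The admissible sets are
\[
\A^{\Mj}:=\{v^{\Mj}\in L^2_{\mathbb F^{\Mj}}:Q^{\Mj}_T=0\text{ a.s.}\},\qquad
\A^{\Mn}:=\{v^{\Mn}\in L^2_{\mathbb F^{\Mn}}:Q^{\Mn}_T=0\text{ a.s.}\}.
\]
When the minor traders' average rate is $\mu\in L^2_{\mathbb F^{\Mj}}$, the costs are\footnote{In equation (2.7) of \citet{CWXZ}, the term with $a_0$ is displayed with the opposite sign. We use the sign that their Hamiltonian, FBSDE, and finite-player cost all use.}
\begin{align}
J^{\Mj}(v^{\Mj};\mu)&:=a_0\|v^{\Mj}\|^2+\phi_0\|Q^{\Mj}-R\|^2-\ip{\lambda\mu}{Q^{\Mj}-R},\label{eq:JMj}\\
J^{\Mn}(v^{\Mn};v^{\Mj},\mu)&:=a\|v^{\Mn}\|^2+\phi\|Q^{\Mn}\|^2-\ip{\lambda_0v^{\Mj}+\lambda\mu}{Q^{\Mn}}.\label{eq:JMn}
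\end{align}

\begin{defn}[Open-loop Nash Equilibrium]\label{def:nash}
A pair $(v^{\Mj},v^{\Mn})\in\A^{\Mj}\times\A^{\Mn}$ is an open-loop Nash equilibrium if, with $\mu=\bar v^{\Mn}$ held fixed, $v^{\Mj}$ minimizes $J^{\Mj}(\cdot\,;\mu)$ over $\A^{\Mj}$ and $v^{\Mn}$ minimizes $J^{\Mn}(\cdot\,;v^{\Mj},\mu)$ over $\A^{\Mn}$.
\end{defn}

\citet{CWXZ} phrase this definition as a fixed point of two response maps. Proposition~\ref{prop:response} shows that those maps are well defined, so the two formulations agree.

\section{The Open-Loop Nash Equilibrium}\label{sec:results}

\subsection{The Forward-Backward System}

To a pair of trading rates we attach the drivers
\begin{equation}\label{eq:drivers}
f^{\Mj}:=\lambda\bar v^{\Mn}-2\phi_0(Q^{\Mj}-R),\qquad
f^{\Mn}:=\lambda_0v^{\Mj}+\lambda\bar v^{\Mn}-2\phi Q^{\Mn}.
\end{equation}
With $v^{\Mj}=P^{\Mj}/(2a_0)$ and $v^{\Mn}=P^{\Mn}/(2a)$, the FBSDE (3.7) of \citet{CWXZ} reads
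\begin{equation}\label{eq:fbsde}
\left\{
\begin{aligned}
\dif Q^{\Mj}_t&=v^{\Mj}_t\dif t, & -\dif P^{\Mj}_t&=f^{\Mj}_t\dif t-Z^{\Mj}_t\dif W^0_t, & Q^{\Mj}_0&=q_0^{\Mj}, & Q^{\Mj}_T&=0,\\
\dif Q^{\Mn}_t&=v^{\Mn}_t\dif t, & -\dif P^{\Mn}_t&=f^{\Mn}_t\dif t-Z^{\Mn}_t\dif\tilde W_t, & Q^{\Mn}_0&=\Q_0^{\Mn}, & Q^{\Mn}_T&=0.
\end{aligned}\right.
\end{equation}
A \emph{solution} is a tuple $(Q^{\Mj},Q^{\Mn},P^{\Mj},P^{\Mn},Z^{\Mj},Z^{\Mn})$ with $P^i\in L^2_{\mathbb F^i}$ and $Z^i\in L^2_{\mathbb F^i}(T-)$ for $i\in\{\Mj,\Mn\}$, which satisfies the forward equations on $[0,T]$ and the backward equations on $[0,T)$. Here $Z^{\Mn}$ is $\R^m$-valued. The values of the $P^i$ at $T$ play no role.

\subsection{Existence and Uniqueness of Solutions}

The solution will be built from the function
\[
w_t:=\frac{\sinh(\theta(T-t))}{\sinh(\theta T)},\qquad\theta:=\sqrt{\phi/a},
\]
and from the deterministic boundary value problem
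\begin{gather}
2a_0\ddot x=2\phi_0(x-R)-\lambda\dot y,\qquad 2a\ddot y=2\phi y-\lambda_0\dot x-\lambda\dot y,\label{eq:ode}\\
(x_0,y_0)=\big(q_0^{\Mj},\E[\Q_0^{\Mn}]\big),\qquad (x_T,y_T)=(0,0).\label{eq:bc}
\end{gather}
In \eqref{eq:ode}, $x$ and $y$ are $C^1$ on $[0,T]$ with absolutely continuous derivatives, and the equations hold almost everywhere.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. For all positive $a_0,a,\lambda_0,\lambda,\phi_0,\phi$, the FBSDE \eqref{eq:fbsde} has exactly one solution, and this solution lies in
\begin{equation}\label{eq:space}
\mathcal H^1_{\mathbb F^{\Mj}}\times\mathcal H^1_{\mathbb F^{\Mn}}\times D^2_{\mathbb F^{\Mj}}\times D^2_{\mathbb F^{\Mn}}\times L^2_{\mathbb F^{\Mj}}(T-)\times L^2_{\mathbb F^{\Mn}}(T-).
\end{equation}
Moreover, \eqref{eq:ode}--\eqref{eq:bc} has a unique solution $(x,y)$. With $\xi:=\Q_0^{\Mn}-\E[\Q_0^{\Mn}]$, the solution of \eqref{eq:fbsde} is
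\begin{equation}\label{eq:solution}
Q^{\Mj}=x,\quad Q^{\Mn}=y+\xi w,\quad P^{\Mj}=2a_0\dot x,\quad P^{\Mn}=2a(\dot y+\xi\dot w),\quad Z^{\Mj}=0,\quad Z^{\Mn}=0.
\end{equation}
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof1}.

\begin{rmk}[Comparison with the original statement]
Theorem~1 of \citet{CWXZ} asserts existence and uniqueness in \eqref{eq:space}, so it is contained in Theorem~\ref{thm:main}. Besides Assumption~\ref{ass}, it requires a weak interaction condition, their Assumption~1(iii), which forces $\lambda_0^2/a_0+\lambda^2/a<16\phi$. That condition arises from bounding the interaction terms one at a time by Young's inequality. In Lemma~\ref{lem:unique} they cancel instead.
\end{rmk}

The next two results return from the FBSDE to the game.

\begin{thm}\label{thm:nash}
Under Assumption~\ref{ass}, the only open-loop Nash equilibrium is
\[
v^{\Mj,*}=\dot x,\qquad v^{\Mn,*}=\dot y+\xi\dot w.
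\]
The equilibrium costs are
\begin{align}
J^{\Mj}&=a_0\int_0^T\dot x_t\dif R_t-\frac\lambda2\int_0^T(x_t-R_t)\dot y_t\dif t,\label{eq:costMj}\\
J^{\Mn}&=\E\Big[-a\Q_0^{\Mn}v_0^{\Mn,*}-\frac12\int_0^T(y_t+\xi w_t)(\lambda_0\dot x_t+\lambda\dot y_t)\dif t\Big].\label{eq:costMn}
\end{align}
The optimality of $v^{\Mn,*}$ and formula \eqref{eq:costMn} also hold conditionally on $\Q_0^{\Mn}$.
\end{thm}

In \eqref{eq:costMj}, $\int_0^T\dot x\dif R$ stands for $-\dot x_0R_0-\int_0^TR\ddot x\dif t$, which is the Stieltjes integral when $R$ has bounded variation. Theorem~2 of \citet{CWXZ} prints the first term of \eqref{eq:costMn} with a plus sign; the integration by parts in Section~\ref{sec:proof2} gives a minus sign.

\begin{prop}[Response Maps]\label{prop:response}
Let Assumption~\ref{ass} hold, and fix $u\in\A^{\Mj}$ and $\mu\in L^2_{\mathbb F^{\Mj}}$. Then $J^{\Mj}(\cdot\,;\mu)$ and $J^{\Mn}(\cdot\,;u,\mu)$ each have a unique admissible minimizer. In addition, exactly one $v\in\A^{\Mn}$ minimizes $J^{\Mn}(\cdot\,;u,\bar v)$.
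\end{prop}

Sections~\ref{sec:proof2} and \ref{sec:proofprop} contain the proofs.

\subsection{\texorpdfstring{$(N+1)$}{(N+1)}-player Game Approximation}

Let $(\Q_0^i,W^i)$, $1\le i\le N$, be independent copies of $(\Q_0^{\Mn},W)$, independent of $W^0$. The major trader chooses $v^{\Mj}\in\A^{\Mj}$. Minor trader $i$ chooses a square-integrable rate $v^i$, progressive for the filtration generated by $(\Q_0^i,W^0,W^i)$, whose inventory $Q^i=\Q_0^i+Iv^i$ vanishes at $T$. The costs $J^{N,\Mj}$ and $J^{N,i}$ are given by \eqref{eq:JMj} and \eqref{eq:JMn} with $\mu$ replaced by $N^{-1}\sum_jv^j$. In $J^{N,i}$, the expectation is conditional on $\Q_0^i$.

\begin{thm}[Approximate Nash Equilibrium]\label{thm:N}
Under Assumption~\ref{ass}, consider the profile $v^{\Mj,*}=\dot x$, $v^{i,*}=\dot y+(\Q_0^i-\E[\Q_0^i])\dot w$. No unilateral admissible deviation lowers $J^{N,\Mj}$. A unilateral admissible deviation by minor trader $i$ lowers $J^{N,i}$, almost surely, by at most
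\[
\frac{\lambda^2}{4\phi N^2}\int_0^T\dot y_t^2\dif t.
\]
\end{thm}

Theorem~3 of \citet{CWXZ} gives errors of order $1/\sqrt N$ in the same game, for deviations subject to a second-moment bound. We prove Theorem~\ref{thm:N} in Section~\ref{sec:proof3}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

For $i\in\{\Mj,\Mn\}$, let $\U^i:=\{h\in L^2_{\mathbb F^i}:(Ih)_T=0\text{ a.s.}\}$ be the space of \emph{round trips}, that is, of differences of admissible rates. We use two elementary identities. First, for a round trip $h$ and a square-integrable $f$, pathwise integration by parts gives
\begin{equation}\label{eq:ibp}
\ip{If}{h}=-\ip{f}{Ih},\qquad\text{and in particular}\qquad\ip{h}{Ih}=0.
\end{equation}
Second, let $k\in\U^{\Mn}$. The increments of $W^0$ after time $t$ are independent of $\F_t^{\Mn}$, so $\bar k_t=\E[k_t\mid\F_T^{\Mj}]$. By Fubini's theorem, $(I\bar k)_t=\E[(Ik)_t\mid\F_T^{\Mj}]$. Hence
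\begin{equation}\label{eq:proj}
\bar k\in\U^{\Mj}\qquad\text{and}\qquad\ip{g}{Ik}=\ip{g}{I\bar k}\quad\text{for all }g\in L^2_{\mathbb F^{\Mj}}.
\end{equation}

\begin{lemma}\label{lem:foc}
The trading rates of any solution of \eqref{eq:fbsde} are admissible and satisfy
\begin{equation}\label{eq:foc}
2a_0\ip{v^{\Mj}}{h}=\ip{f^{\Mj}}{Ih},\qquad 2a\ip{v^{\Mn}}{k}=\ip{f^{\Mn}}{Ik}\qquad\text{for all }h\in\U^{\Mj},\ k\in\U^{\Mn}.
\end{equation}
\end{lemma}

\begin{proof}
Admissibility is part of the definition of a solution. Fix either trader, drop the superscript, and let $h$ be a round trip of that trader. The process $M:=P+If$ has $\|M\|<\infty$. By the backward equation, $M=P_0+\int_0^\cdot Z\dif B$ with $B=W^0$ or $\tilde W$, so $M$ is a square-integrable martingale on $[0,\tau]$ for every $\tau<T$. For such $\tau$,
\[
\ip{M}{h}=\E\int_0^T(M_t-M_\tau)h_t\dif t=\E\int_\tau^T(M_t-M_\tau)h_t\dif t.
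\]
The first equality uses $\int_0^Th_t\dif t=0$, and the second uses $\E[(M_t-M_\tau)h_t]=0$ for $t\le\tau$. For $\tau\le t<T$ we have $\E(M_t-M_\tau)^2\le\E M_t^2$. The Cauchy--Schwarz inequality therefore gives
\[
\ip{M}{h}^2\le\|M\|^2\,\E\int_\tau^Th_t^2\dif t\longrightarrow0\qquad\text{as }\tau\uparrow T.
\]
Thus $\ip{P}{h}=-\ip{If}{h}=\ip{f}{Ih}$ by \eqref{eq:ibp}, which is \eqref{eq:foc}.
\end{proof}

\begin{lemma}\label{lem:unique}
At most one pair in $\A^{\Mj}\times\A^{\Mn}$ satisfies \eqref{eq:foc}, with the drivers given by \eqref{eq:drivers}.
\end{lemma}

\begin{proof}
Let $(h,k)\in\U^{\Mj}\times\U^{\Mn}$ be the difference of two such pairs. The inventories differ by $Ih$ and $Ik$. The price drifts differ by $g:=\lambda_0h+\lambda\bar k$, which is in $\U^{\Mj}$ by \eqref{eq:proj}. Subtract the two instances of \eqref{eq:foc}, tested against these same $h$ and $k$:
\begin{align*}
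2a_0\|h\|^2+2\phi_0\|Ih\|^2&=\ip{\lambda\bar k}{Ih}=\ip{g}{Ih}&&\text{by \eqref{eq:ibp}},\\
2a\|k\|^2+2\phi\|Ik\|^2&=\ip{g}{Ik}=\ip{g}{I\bar k}&&\text{by \eqref{eq:proj}}.
\end{align*}
Multiply the first line by $\lambda_0$ and the second by $\lambda$, and add. The right-hand sides sum to $\ip{g}{Ig}$, which is zero by \eqref{eq:ibp}. Hence $h=0$ and $k=0$.
\end{proof}

\noindent\underline{Uniqueness.}
By the two lemmas, any two solutions of \eqref{eq:fbsde} have the same trading rates, and so the same $Q^i$, $P^i$, and $f^i$ almost everywhere. By continuity, their stochastic integrals agree on $[0,T)$. The It\^o isometry then shows that they have the same $Z^i$.\medskip

\noindent\underline{Existence.}
Since $R$ is integrable, the linear system \eqref{eq:ode} has a unique solution on $[0,T]$ with the initial values $(x_0,y_0)$ of \eqref{eq:bc} and any given initial slope $p=(\dot x_0,\dot y_0)\in\R^2$. Its terminal value is $(x_T,y_T)=Lp+c$, where $c\in\R^2$ and $Lp$ is the terminal value obtained when $x_0=y_0=0$ and $R=0$.

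Suppose that $Lp=0$, and let $(x,y)$ be the corresponding homogeneous solution. Then $(x,y,2a_0\dot x,2a\dot y,0,0)$ solves \eqref{eq:fbsde} with $q_0^{\Mj}=\Q_0^{\Mn}=0$ and $R=0$. So does the zero tuple, and uniqueness gives $p=0$. The $2\times2$ matrix $L$ is therefore invertible, and \eqref{eq:ode}--\eqref{eq:bc} has exactly one solution $(x,y)$.

Define the six processes by \eqref{eq:solution}. As $\xi$ is centered and independent of $W^0$, we have $\bar v^{\Mn}=\dot y$. Equations \eqref{eq:ode} and $a\ddot w=\phi w$ then say that $-\dot P^i=f^i$ for both traders. The boundary conditions follow from \eqref{eq:bc}, $w_0=1$, and $w_T=0$. Finally, $\dot x,\dot y,\dot w$ are bounded and $Q^i_T=0$, so for some constant $C$,
\[
|P^i_t|+\frac{|Q^i_t|}{T-t}\le C(1+|\xi|),\qquad 0\le t<T.
\]
Since $\E\xi^2<\infty$, the tuple \eqref{eq:solution} is a solution and lies in \eqref{eq:space}.\qed

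\subsection{Proof of Theorem~\ref{thm:nash}}\label{sec:proof2}

Take an admissible pair, put $\mu=\bar v^{\Mn}$, and let $h,k$ be round trips. Expanding the squares gives
\begin{equation}\label{eq:expand}
\begin{aligned}
&J^{\Mj}(v^{\Mj}+h;\mu)-J^{\Mj}(v^{\Mj};\mu)\\
&\qquad=\big[2a_0\ip{v^{\Mj}}{h}-\ip{f^{\Mj}}{Ih}\big]+a_0\|h\|^2+\phi_0\|Ih\|^2,\\
&J^{\Mn}(v^{\Mn}+k;v^{\Mj},\mu)-J^{\Mn}(v^{\Mn};v^{\Mj},\mu)\\
&\qquad=\big[2a\ip{v^{\Mn}}{k}-\ip{f^{\Mn}}{Ik}\big]+a\|k\|^2+\phi\|Ik\|^2.
\end{aligned}
\end{equation}
The brackets are linear in $h$ and $k$, and the other terms are quadratic and nonnegative. So the pair is a Nash equilibrium if and only if the brackets vanish identically, which is \eqref{eq:foc}. By Theorem~\ref{thm:main} and Lemma~\ref{lem:foc}, $(v^{\Mj,*},v^{\Mn,*})$ satisfies \eqref{eq:foc}. By Lemma~\ref{lem:unique}, no other pair does.

In equilibrium, $2a\dot v^{\Mn,*}=-f^{\Mn}$ along every path. For any round trip $k$, integration by parts gives
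\begin{equation}\label{eq:pathwise}
2a\int_0^Tv^{\Mn,*}_tk_t\dif t=\int_0^Tf^{\Mn}_t(Ik)_t\dif t\quad\text{a.s.}
\end{equation}
Thus the second bracket in \eqref{eq:expand} vanishes before expectations are taken, and $v^{\Mn,*}$ is also optimal conditionally on $\Q_0^{\Mn}$. Integrating by parts in the same way, and using $x_0=R_0$, we find
\begin{align*}
a_0\int_0^T\dot x_t^2\dif t&=a_0\int_0^T\dot x_t\dif R_t+\frac12\int_0^T(x_t-R_t)f_t^{\Mj}\dif t,\\
a\int_0^T(v_t^{\Mn,*})^2\dif t&=-a\Q_0^{\Mn}v_0^{\Mn,*}+\frac12\int_0^TQ_t^{\Mn}f_t^{\Mn}\dif t.
\end{align*}
Substitute these pathwise identities into \eqref{eq:JMj} and \eqref{eq:JMn}. The risk penalties cancel, and we obtain \eqref{eq:costMj}, \eqref{eq:costMn}, and the conditional form of the latter.\qed

\subsection{Proof of Proposition~\ref{prop:response}}\label{sec:proofprop}

We use the Lax--Milgram theorem \citep[Corollary~5.8]{Brezis}: if $b$ is a bounded bilinear form on a real Hilbert space with $b(k,k)\ge c\|k\|^2$ for some $c>0$, and $\ell$ is a bounded linear functional, then exactly one $z$ satisfies $b(z,k)=\ell(k)$ for all $k$.

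Each $\U^i$ is a closed subspace of $L^2_{\mathbb F^i}$. Write the unknown strategy as the constant liquidation rate, $-q_0^{\Mj}/T$ or $-\Q_0^{\Mn}/T$, plus a round trip $z$. By the expansion \eqref{eq:expand}, now with the given $u$ and $\mu$, each of the three problems is equivalent to $b(z,k)=\ell(k)$ for all round trips $k$. Here $\ell$ is bounded, and $b(z,k)$ is, respectively,
\begin{gather*}
2a_0\ip{z}{k}+2\phi_0\ip{Iz}{Ik},\qquad 2a\ip{z}{k}+2\phi\ip{Iz}{Ik},\\
2a\ip{z}{k}+2\phi\ip{Iz}{Ik}-\lambda\ip{\bar z}{Ik}.
\end{gather*}
All three forms are bounded. They are coercive because $\ip{\bar k}{Ik}=\ip{\bar k}{I\bar k}=0$ by \eqref{eq:proj} and \eqref{eq:ibp}.\qed

\subsection{Proof of Theorem~\ref{thm:N}}\label{sec:proof3}

Each $v^{j,*}_t$ has mean $\dot y_t$ and is a function of $\Q_0^j$ alone. It is therefore independent of the information of every other trader, and may be replaced by $\dot y_t$ in that trader's cost. For the major trader this gives $J^{N,\Mj}=J^{\Mj}(\cdot\,;\dot y)$, which $\dot x$ minimizes by Theorem~\ref{thm:nash}.

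For minor trader $i$, the average rate is thus replaced by $\dot y+(v^i-\dot y)/N$. The integral $\int_0^TQ^i_tv^i_t\dif t=-(\Q_0^i)^2/2$ is the same for all admissible $v^i$. Put $k=v^i-v^{i,*}$. By the expansion \eqref{eq:expand} and the pathwise identity \eqref{eq:pathwise} for $v^{i,*}$, the deviation changes $J^{N,i}$ by
\[
\E\Big[\int_0^T\Big(ak_t^2+\phi(Ik)_t^2+\frac\lambda N\dot y_t(Ik)_t\Big)\dif t\ \Big|\ \Q_0^i\Big].
\]
Completing the square in $(Ik)_t$ shows that the integrand is at least $-\lambda^2\dot y_t^2/(4\phi N^2)$.\qed

\section{Conclusion}

With square-integrable data, the major-minor liquidation game of \citet{CWXZ} has a unique equilibrium for all positive constant coefficients. The reason is that two candidate equilibria move the price by the same total amount, so their interaction terms cancel. Because the target is deterministic, existence is then a question of linear algebra in $\R^2$. The cancellation depends on the permanent impacts being constant, and we make no claim about models in which they are random or vary in time.

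\begin{thebibliography}{99}

\bibitem[Bank et~al.(2017)]{BSV}
P.~Bank, H.~M. Soner, and M.~Vo\ss{} (2017).
Hedging with temporary price impact.
\emph{Mathematics and Financial Economics} 11, 215--239. arXiv:1510.03223.

\bibitem[Brezis(2011)]{Brezis}
H.~Brezis (2011).
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer.

\bibitem[Chen et~al.(2024)]{CWXZ}
Y.~Chen, L.~Wu, R.~Xu, and R.~Zhang (2024).
Periodic trading activities in financial markets: Mean-field liquidation game with major-minor players. arXiv:2408.09505.

\bibitem[Evangelista and Thamsten(2020)]{ET}
D.~Evangelista and Y.~Thamsten (2020).
On finite population games of optimal trading. arXiv:2004.00790.

\bibitem[Fu et~al.(2021)]{FGHP}
G.~Fu, P.~Graewe, U.~Horst, and A.~Popier (2021).
A mean field game of optimal portfolio liquidation.
\emph{Mathematics of Operations Research} 46, 1250--1281. Section numbers refer to the July 2019 version of arXiv:1804.04911.

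\bibitem[Huang et~al.(2019)]{HJN}
X.~Huang, S.~Jaimungal, and M.~Nourian (2019).
Mean-field game strategies for optimal execution.
\emph{Applied Mathematical Finance} 26, 153--185.

\bibitem[Huberman and Stanzl(2004)]{HS}
G.~Huberman and W.~Stanzl (2004).
Price manipulation and quasi-arbitrage.
\emph{Econometrica} 72, 1247--1275.

\bibitem[Lasry and Lions(2007)]{LL}
J.-M. Lasry and P.-L. Lions (2007).
Mean field games.
\emph{Japanese Journal of Mathematics} 2, 229--260.

\bibitem[Rosen(1965)]{Rosen}
J.~B. Rosen (1965).
Existence and uniqueness of equilibrium points for concave $n$-person games.
\emph{Econometrica} 33, 520--534.

\bibitem[Schied and Zhang(2017)]{SZ}
A.~Schied and T.~Zhang (2017).
A state-constrained differential game arising in optimal portfolio liquidation.
\emph{Mathematical Finance} 27, 779--802. arXiv:1312.7360.

\end{thebibliography}

\end{document}
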